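# The Exact Rate of the Continuous-Time Limit of Annealed Flow Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed Flow Transport (AFT) inserts learned normalizing flows between the steps of a sequential Monte Carlo sampler. Arbel, Matthews and Doucet (2021) proved that, with unadjusted Langevin kernels of step size $\lambda$, its population version converges to a controlled Feynman–Kac measure with relative entropy $O(\sqrt\lambda)$. We show that under the same hypotheses the error is $O(\lambda)$, and that this order is optimal. We also compute the leading constant. The underlying expansion holds for arbitrary sequences of regular flows, and needs neither bounded weights nor exponential moments. When the limiting loss grows with exponent $p$ away from its minimizer, the learned flows achieve the rate $\lambda^{\min\{1,2/(p-1)\}}$, which is sharp for every $p>1$. Finally, we treat Metropolis-adjusted kernels. The relative entropy has exact order $\sqrt\lambda$ for Langevin proposals and diverges like $1/\sqrt\lambda$ for random-walk proposals.

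## 1. Introduction

Suppose that a density $\pi$ on $\mathbb R^d$ can be evaluated only up to its normalizing constant. Annealed importance sampling (Neal, 2001) and sequential Monte Carlo samplers (Del Moral et al., 2006) estimate this constant by moving weighted particles through $K$ distributions that lead from a simple density $\pi_0$ to $\pi$. In AFT, introduced by Arbel, Matthews and Doucet (2021) and cited below as [AMD], each move is preceded by a flow trained to map one distribution to the next.

Theorem 3 of [AMD] describes the method as $\lambda=1/K\to0$, with infinitely many particles and no resampling. It compares the weighted path law $\bar\Pi^\lambda_t$ with the Feynman–Kac measure $\bar\Pi^\star_t$ of an optimally controlled Langevin diffusion, and gives
$$\mathrm{KL}(\bar\Pi^\star_t\,\|\,\bar\Pi^\lambda_t)\le C\sqrt\lambda. \tag{1}$$
It assumes that the limiting weights are bounded and that the learned parameters lie on a 1-Lipschitz curve. It concerns the unadjusted Langevin algorithm (ULA) with weights that cannot be computed, whereas AFT itself is run with invariant kernels.

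We make the following contributions.

- We expand the relative entropy to first order for arbitrary flows (Theorem 1). It is the sum of an explicit term $c_t\lambda$ and a quarter of the mean squared error of the flows. The expansion also covers ULA with computable weights.
- We replace $\sqrt\lambda$ by $\lambda$ in (1) under the hypotheses of [AMD], with a lower bound of the same order. We then drop bounded weights, exponential moments and Lipschitz parameter curves, and find the sharp rate under a growth condition on the loss alone (Theorem 2).
- We determine the leading term for the Metropolis-adjusted Langevin algorithm (MALA) and for random-walk Metropolis (RWM) (Theorem 3).
- We verify our assumptions for geometric annealing with diagonal affine flows (Corollary 1). This combination appears in the experiments of [AMD] but is not covered by (1).

**Related Work.** To our knowledge, (1) is the best rate previously proved for this quantity. Matthews et al. (2022) improve the training of AFT. Vargas et al. (2024), Chen et al. (2025) and Albergo and Vanden-Eijnden (2025) design related samplers directly in continuous time. Berner et al. (2026) prove that discretized likelihood ratios and training objectives of diffusion samplers converge, which is a different question from the divergence between the discrete and continuous targets.

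For *unweighted* Euler schemes, an $O(\lambda)$ bound on path space follows from Girsanov's theorem (Dalalyan, 2017), and one-time marginals converge faster (Mou et al., 2022). Habring and Zach (2026) study the marginals of annealed Langevin schemes. These results do not account for importance weights or learned flows.

We remove the weights by reversing time. That a reweighted forward diffusion is a backward diffusion is the identity of Crooks (1998); see Vaikuntanathan and Jarzynski (2008) and Vargas et al. (2024) for controlled dynamics. Guo et al. (2026) combine this identity with Girsanov's theorem to bound the complexity of annealed importance sampling. We also borrow three classical tools:

- the drift representation of a tilted Wiener measure (Föllmer, 1985);
- the stability of minimizers under Lipschitz perturbations (Bonnans and Shapiro, 2000);
- the expansion of the MALA acceptance ratio at order $\lambda^{3/2}$ (Roberts and Rosenthal, 1998; Bou-Rabee and Vanden-Eijnden, 2010).

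## 2. Annealed Flow Transport

### 2.1. Transport and mutation

Let $\Pi_t=e^{-V_t}/Z_t$, $t\in[0,1]$, join $\pi_0$ to $\pi$. Put $t_k=k\lambda$, $\pi_k=\Pi_{t_k}$ and $k(s)=\lceil s/\lambda\rceil$. The flows have the form $T_k(x)=x+\lambda a_k(x)$. A particle starts at $X_0\sim\pi_0$ and moves by $X_k\sim M_k(T_k(X_{k-1}),\cdot)$, where $M_k$ is a Markov kernel. In the population version of AFT, $a_k$ minimizes
$$\mathcal L_k(a)=\mathrm{KL}\big((I+\lambda a)_\#\pi_{k-1}\,\|\,\pi_k\big)$$
over a family $\mathcal W$ of vector fields.

### 2.2. Extended targets

The importance weights are determined by backward kernels $\overleftarrow M_k$. After weighting, $X_{0:n}$ has the law $\bar\pi_n$ of the backward chain
$$X_n\sim\pi_n,\qquad \tilde X_k\sim \overleftarrow M_k(X_k,\cdot),\qquad X_{k-1}=T_k^{-1}(\tilde X_k).$$
Let $U_k(y,\cdot)=\mathcal N(y-\lambda\nabla V_{t_k}(y),2\lambda I)$ be the ULA kernel. We consider four schemes.

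- **(U1)** $M_k=U_k$ and $\overleftarrow M_k(y,z)=\pi_k(z)U_k(z,y)/(\pi_kU_k)(y)$. This is the scheme in (1). Its weights contain the intractable factor $\pi_k/(\pi_kU_k)$.
- **(U2)** $M_k=\overleftarrow M_k=U_k$. The weights are explicit, as in Wu et al. (2020) and Thin et al. (2021).
- **(MALA)** $M_k=\overleftarrow M_k$ is the Metropolis–Hastings kernel for $\pi_k$ with proposal $U_k$.
- **(RWM)** The same, with proposal $\mathcal N(y,2\lambda I)$.

The last two kernels are $\pi_k$-reversible, so their weights are those of Algorithm 1 in [AMD].

## 3. Continuous-time scaling limit

### 3.1. Settings

All vector fields lie in the convex class $\mathcal V$ of $C^1$ fields satisfying, for a fixed $L$,
$$|a(0)|\le L,\qquad \|\nabla a(x)\|\le L,\qquad \|\nabla a(x)-\nabla a(x')\|\le L(1+|x|+|x'|)|x-x'|.$$
For $\lambda\le1/(2L)$, the map $I+\lambda a$ is a diffeomorphism. A *control* is a Borel map $(s,x)\mapsto\alpha_s(x)$ with $\alpha_s\in\mathcal V$ for every $s$. It need not be continuous in time.

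**Feynman–Kac measure.** Let $\bar\Lambda^\alpha_t$ be the law on $C([0,t];\mathbb R^d)$ of
$$dX_s=(\alpha_s-\nabla V_s)(X_s)\,ds+\sqrt2\,dB_s,\qquad X_0\sim\pi_0 .$$
Write $D_sa=\nabla\!\cdot a-a\cdot\nabla V_s$ and $g^a_s=D_sa-\partial_sV_s$, and define
$$w_t=\exp\int_0^tg_s^{\alpha_s}(X_s)\,ds,\qquad \bar\Pi^\alpha_t[f]=\frac{\bar\Lambda_t^\alpha[w_tf]}{\bar\Lambda^\alpha_t[w_t]}.$$
The denominator is finite by Proposition 2. From now on, $\mathbb E$ denotes expectation under $\bar\Pi^\alpha_t$.

**Limiting objective.** Set $\mathcal M_s(a)=\frac12\mathrm{Var}_{\Pi_s}(g^a_s)$ and $\mathcal M(\alpha)=\int_0^1\mathcal M_s(\alpha_s)\,ds$.

**Interpolating measures.** To construct $\bar\Pi^\lambda_{t_n}$, draw $(X_{t_0},\dots,X_{t_n})$ from $\bar\pi_n$ and join these points by independent bridges of $\sqrt2B$. For $t_n<t<t_{n+1}$, continue the path from $X_{t_n}=x$ as $\sqrt2B$ with the constant drift $\beta_{n+1}(x)$, where
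$$\beta_k(x)=a_k(x)-\nabla V_{t_k}(T_k(x)).$$
For (U1) this is the interpolating measure of [AMD]. Indeed, their weights depend only on grid values, and a constant drift does not change a Brownian bridge.

### 3.2. Convergence for arbitrary flows

Two quantities govern the error:
$$\mathcal E^\lambda_t=\int_0^t\mathbb E\,|a_{k(s)}(X_s)-\alpha_s(X_s)|^2\,ds,\qquad c_t=\frac14\int_0^t\mathbb E\,\|\nabla\alpha_s(X_s)-\nabla^2V_s(X_s)\|_F^2\,ds .$$
Let $c^{\rm sym}$ be $c_1$ with $\nabla\alpha_s$ replaced by its symmetric part.

**Theorem 1.** *Assume (A) and (B), and use (U1) or (U2). Let $\alpha$ be a control, and for each $\lambda$ let $a_1,\dots,a_K\in\mathcal V$ be arbitrary.*

*(i) For all small $\lambda$ and all $t\in[0,1]$, $\ \mathrm{KL}(\bar\Pi^\alpha_t\|\bar\Pi^\lambda_t)\le\frac12\mathcal E^\lambda_t+C\lambda$.*

*(ii) For each $t$, as $\lambda\to0$,*
$$\mathrm{KL}(\bar\Pi^\alpha_t\,\|\,\bar\Pi^\lambda_t)=c_t\lambda+\tfrac14\mathcal E^\lambda_t+o(\lambda+\mathcal E_t^\lambda).$$

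*(iii) Let $P^\lambda$ be the law of $(X_{t_0},\dots,X_{t_K})$ under $\bar\Pi^\alpha_1$. If $\mathcal E_1^\lambda=o(\lambda)$, then $\mathrm{KL}(P^\lambda\|\bar\pi_K)=c^{\rm sym}\lambda+o(\lambda)$.*

The proof is in Appendix B, and all assumptions are stated in Appendix A.2. Assumption (A) asks for a Lipschitz gradient and some regularity in time, and (B) for four moments. In particular, the Hessian in $c_t$ need only exist almost everywhere.

We always have $c_t\le L^2dt$. Moreover, $c_t>0$ unless $\alpha_s-\nabla V_s$ is constant in space for almost every $s\le t$. Part (iii) shows that the order $\lambda$ is already present on the grid, so it is not caused by the interpolation.

### 3.3. Convergence for learned flows

Now let $a_k$ minimize $\mathcal L_k$ over $\mathcal W\subset\mathcal V$. Take $\alpha$ to be the optimal control $\alpha^\star$, and write $\bar\Pi_t^\star=\bar\Pi_t^{\alpha^\star}$.

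**Theorem 2.** *Use (U1) or (U2), and let $\lambda$ be small.*

*(i) Under the hypotheses (a)–(g) of [AMD, Theorem 3], we have $\sup_t\mathcal E^\lambda_t\le C\lambda$ and*
$$c_t\lambda-o(\lambda)\le\mathrm{KL}(\bar\Pi^\star_t\,\|\,\bar\Pi^\lambda_t)\le C\lambda,$$
*with $C$ independent of $t$.*

*(ii) Assume instead (A)–(D), with growth exponent $p>1$ and growth constants $\kappa_s$. Put*
$$\rho(\lambda)=\int_0^1\min\{1,(\lambda/\kappa_s)^{2/(p-1)}\}\,ds.$$
*Then $\sup_t\mathcal E_t^\lambda\le C\rho(\lambda)$ and $\sup_t\mathrm{KL}(\bar\Pi^\star_t\|\bar\Pi^\lambda_t)\le C(\lambda+\rho(\lambda))$. For each $t$,*
$$\mathrm{KL}(\bar\Pi^\star_t\,\|\,\bar\Pi^\lambda_t)=c_t\lambda+o(\lambda)+O(\rho(\lambda)).$$

The proof is in Appendix C. Assumption (C) is a polynomial moment bound, and (A)–(C) all follow from the hypotheses of [AMD]. Assumption (D) says that $\mathcal M_s$ exceeds its minimum by at least $\kappa_s$ times the $p$-th power of the distance to $\alpha_s^\star$. It is a pointwise-in-time counterpart of their condition (e). We do not claim that (e) implies it, which is why part (i) is stated separately.

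If $\inf_s\kappa_s>0$, then $\rho(\lambda)=O(\lambda^{2/(p-1)})$. The error is then $c_t\lambda+o(\lambda)$ for every $p<3$, and the rate in (1) holds up to $p=5$. If $p=2$ and $\kappa_s\ge\kappa|s-s_0|$ with $\kappa>0$, then $\rho(\lambda)=O(\lambda)$. The rate $\lambda$ can therefore survive a jump of the minimizer at a time $s_0$.

### 3.4. Metropolis-adjusted kernels

Take $t=1$, and let $\xi\sim\mathcal N(0,I)$ be independent of $X$. Define
$$\Psi_s(x,\xi)=\nabla^3V_s(x)[\xi,\xi,\xi]-3\,\xi\cdot\nabla^2V_s(x)\nabla V_s(x),$$
$$c^{\rm MALA}=\frac{\sqrt2}{12}\int_0^1\mathbb E|\Psi_s(X_s,\xi)|\,ds,\qquad c^{\rm RWM}=\frac1{\sqrt2}\int_0^1\mathbb E|\xi\cdot\nabla V_s(X_s)|\,ds.$$

**Theorem 3.** *Assume (A) and (B), and let $\alpha$ and $a_k$ be as in Theorem 1. Let $\mathcal D^\lambda$ denote either $\mathrm{KL}(\bar\Pi^\alpha_1\|\bar\Pi_1^\lambda)$ or $\mathrm{KL}(P^\lambda\|\bar\pi_K)$.*

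*(i) For MALA, $\mathcal D^\lambda\to0$ whenever $\mathcal E_1^\lambda\to0$.*

*(ii) For MALA under (E), we have $c^{\rm MALA}>0$ and*
$$c^{\rm MALA}\sqrt\lambda-o(\sqrt\lambda)\le\mathcal D^\lambda\le c^{\rm MALA}\sqrt\lambda+o(\sqrt\lambda)+\tfrac12\mathcal E_1^\lambda .$$

*(iii) For RWM, we have $c^{\rm RWM}>0$ and $\mathcal D^\lambda=c^{\rm RWM}\lambda^{-1/2}+O(1)$.*

Assumption (E) asks for bounded third derivatives, and the proof is in Appendix D. Under (E), the rate $\sqrt\lambda$ is thus the true one for MALA, and no choice of flows in $\mathcal V$ improves it. A footnote of [AMD] recalls that RWM also has a Langevin limit (Gelfand and Mitter, 1991). Part (iii) shows that this weak limit has no analogue of (1).

## 4. Applications

The results of this section are proved in Appendix E.

### 4.1. Geometric annealing with affine flows

**Corollary 1.** *Let $V_t=(1-t)V_0+tV_1$, where $\nabla V_0,\nabla V_1$ are Lipschitz and $\pi_0,\pi$ have six moments. Let $\mathcal W\subset\mathcal V$ be a nonempty finite-dimensional compact convex set of gradient fields. Then $\mathcal M_s$ has a unique minimizer $\alpha_s^\star$ in $\mathcal W$, the learned flows satisfy $\mathcal E_t^\lambda=O(\lambda^2)$, and for (U1) and (U2)*
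$$\mathrm{KL}(\bar\Pi^\star_t\,\|\,\bar\Pi^\lambda_t)=c_t\lambda+o(\lambda).$$

This covers the fields $a(x)=\mathrm{diag}(\theta)x+\theta'$. Hypothesis (b) of [AMD] excludes these when $\theta$ varies. Their hypothesis (a) excludes the geometric path unless $\nabla V_1-\nabla V_0$ is bounded.

### 4.2. Sharpness on Gaussian examples

**Proposition 1.** *Let $d=1$ and $t\in(0,1]$, and use (U1) or (U2).*

*(i) There is a model satisfying (a)–(g) for which $\mathrm{KL}(\bar\Pi^\star_t\|\bar\Pi^\lambda_t)\sim t\lambda/4$.*

*(ii) For every $p>1$ there is a model satisfying (A)–(D), with constant $\kappa_s$ and unbounded weights, for which $\mathrm{KL}(\bar\Pi^\star_t\|\bar\Pi^\lambda_t)\asymp\lambda^{\min\{1,2/(p-1)\}}$.*

## 5. Conclusion

With unadjusted kernels and a nondegenerate loss, population AFT approaches its continuous-time limit at rate $\lambda$ in relative entropy, with an explicit constant. A flat loss or a Metropolis correction slows this convergence, and we have identified the exponent in both cases. Like (1), these results concern infinitely many particles and no resampling. The joint limit in the number of particles and the step size is not addressed here.

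## Appendix A. General setting

### A.1. Notation

Write $\langle x\rangle=1+|x|$ and
$$\|a\|_*=\sup_x\frac{|a(x)|+\|\nabla a(x)\|}{\langle x\rangle},\qquad \Gamma_t(x)=\langle x\rangle(1+|\nabla V_t(x)|)+|\partial_tV_t(x)|.$$
Here $\nabla a$ is the Jacobian, $\|\cdot\|$ the operator norm and $\|\cdot\|_F$ the Frobenius norm. Let $\varphi_h$ be the density of $\mathcal N(0,2hI)$, and let $W_y$ be the law of $y+\sqrt2B$. The letter $\xi$ always denotes an independent standard Gaussian vector. We set $\nabla^2V_s=0$ on the null set where $\nabla V_s$ is not differentiable.

Constants $C$ depend only on $d$, $L$, the path $(V_t)$ and the constants in the assumptions in force. We take $\lambda\le\lambda_0$, where $\lambda_0\le1/(2L)$ is a constant of the same kind.

### A.2. Assumptions

**(A)** $V$ is $C^1$ on $[0,1]\times\mathbb R^d$, each $Z_t$ is finite, each $\nabla V_t$ is $L$-Lipschitz, and
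$$|\partial_tV_t(x)-\partial_tV_t(x')|\le L(1+|x|+|x'|)|x-x'|,\qquad |\partial_tV_t(x)-\partial_sV_s(x)|\le L\langle x\rangle^2|t-s|.$$

**(B)** $\sup_t\Pi_t[|x|^4]<\infty$.

**(C)** $\sup_t\Pi_t[\Gamma_t^3]<\infty$. Under (A), bounded sixth moments suffice.

**(D)** There are $p>1$, a control $\alpha^\star$ with values in $\mathcal W$, and a Borel function $s\mapsto\kappa_s$ such that, for almost every $s$, we have $\kappa_s>0$ and
$$\mathcal M_s(a)-\mathcal M_s(\alpha_s^\star)\ge\kappa_s\|a-\alpha^\star_s\|_*^p\qquad\text{for all }a\in\mathcal W.$$

**(E)** $\nabla^2V$ and $\nabla^3V$ exist and are continuous in $(t,x)$, and $\nabla^3V$ is bounded.

We also recall the hypotheses of [AMD, Appendix E.2]. There $\mathcal W=\{A_\theta:\theta\in\Theta\}$ with $\Theta$ compact, and $\mathcal A$ is the set of controls $A_{\theta_s}$ with $s\mapsto\theta_s$ 1-Lipschitz. Put $\mathcal S(\alpha,\alpha')=\int_0^1\Pi_s[|\alpha_s-\alpha'_s|^2+\|\nabla\alpha_s-\nabla\alpha_s'\|^2]\,ds$.

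- **(a)** $V$ is $C^1$, $\nabla V$ is $L$-Lipschitz in $(t,x)$, and $|\partial_tV_t(x)-\partial_sV_s(x')|\le L(1+|x|+|x'|)(|x-x'|+|t-s|)$.
- **(b)** $A$ is $C^1$ and $L$-Lipschitz in $(\theta,x)$, and $\|\nabla A_\theta(x)-\nabla A_{\theta'}(x')\|\le L(1+|x|+|x'|)(|x-x'|+|\theta-\theta'|)$.
- **(c)** This is (B).
- **(d)** $\sup_t\Pi_t[\exp(\epsilon|\nabla V_t|^2)]<\infty$ for small $\epsilon>0$.
- **(e)** $\mathcal M$ has a unique minimizer $\alpha^\star$ on $\mathcal A$. The gap $\mathcal M(\alpha)-\mathcal M(\alpha^\star)$ is bounded away from zero on $\{\mathcal S(\alpha,\alpha^\star)>\delta\}$ for each $\delta>0$. It is at least $\mathcal S(\alpha,\alpha^\star)/C$ when $\mathcal S(\alpha,\alpha^\star)$ is small.
- **(f)** For each $\lambda$, some $\alpha^\lambda\in\mathcal A$ satisfies $\alpha^\lambda_{t_k}=a_k$ for all $k$.
- **(g)** $g_s^{\alpha_s^\star}(x)$ is bounded above.

After enlarging $L$, (a) implies (A). Likewise, (b) implies $\mathcal W\subset\mathcal V$ and $\|A_\theta-A_{\theta'}\|_*\le C|\theta-\theta'|$. Under (a), $\partial_tV_t$ is Lipschitz in $x$, so (c), (d) and Hölder's inequality give (C).

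### A.3. Continuous-time importance sampling

Assumptions (A) and (B) are in force in Appendices A to D.

**Lemma 1.** *We have $|\nabla V_t(x)|\le C\langle x\rangle$, $|\partial_tV_t(x)|\le C\langle x\rangle^2$ and $|\nabla V_t(x)-\nabla V_s(x)|\le2L\langle x\rangle|t-s|$. The function $\log Z_t$ has the Lipschitz derivative $-\Pi_t[\partial_tV_t]$. Moreover, $\mathrm{KL}(\Pi_t\|\Pi_s)\le C|t-s|^2$, and $\Pi_t[D_ta]=0$ for $a\in\mathcal V$.*

*Proof.* The pointwise bounds follow from (A), the third by writing $V_t-V_s=\int_s^t\partial_uV_u\,du$.

Jensen's inequality gives $\log(Z_t/Z_s)\ge-\Pi_s[V_t-V_s]\ge-C|t-s|$. By symmetry, $\log Z$ is Lipschitz. Fubini's theorem then gives $Z_t-Z_s=-\int_s^tZ_u\Pi_u[\partial_uV_u]\,du$. Hence $t\mapsto\Pi_t(x)$ is Lipschitz, and for almost every $t$
$$\partial_t\Pi_t=-(\partial_tV_t-\Pi_t[\partial_tV_t])\,\Pi_t. \tag{2}$$

By (B), it follows that $|\Pi_t[f]-\Pi_s[f]|\le C|t-s|$ whenever $|f|\le\langle x\rangle^2$. So $\Pi_t[\partial_tV_t]$ is Lipschitz, and $\mathrm{KL}(\Pi_t\|\Pi_s)\le(\Pi_t-\Pi_s)[V_s-V_t]\le C|t-s|^2$. The last claim is an integration by parts. ∎

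The next result is the controlled Crooks identity. We include the proof because our coefficients have little regularity. Let $\mathsf W=\int W_x\,dx$. This measure is invariant under time reversal, and its one-time marginals are Lebesgue measure.

**Proposition 2.** *We have $\bar\Lambda_t^\alpha[w_t]=Z_t/Z_0$, and $\bar\Pi_t^\alpha$ is equivalent to $\mathsf W$. Under $\bar\Pi^\alpha_t$, the process $Y_u=X_{t-u}$ solves*
$$dY_u=b_{t-u}(Y_u)\,du+\sqrt2\,dB_u,\qquad Y_0\sim\Pi_t,\qquad b_s=-\alpha_s-\nabla V_s. \tag{3}$$
*In particular, $\mathbb E\sup_s|X_s|^4\le C$ and $\mathbb E|X_s-X_{s'}|^4\le C|s-s'|^2$.*

*Proof.* Under $\mathsf W$, consider the Itô integrals $I(F)=\int_0^tF_s(X_s)\cdot dX_s$ and $\hat I(F)=\int_0^tF_{t-u}(Y_u)\cdot dY_u$. They satisfy
$$I(\alpha)+\hat I(\alpha)=-2\int_0^t\nabla\!\cdot\alpha_s(X_s)\,ds,$$
$$I(\nabla V)-\hat I(\nabla V)=2\Big(V_t(X_t)-V_0(X_0)-\int_0^t\partial_sV_s(X_s)\,ds\Big).$$
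For smooth coefficients, the first identity compares left and right Riemann sums. The second is Itô's formula applied in both time directions.

Both identities extend by mollification in $(s,x)$. The mollified $\alpha$ and $\nabla\!\cdot\alpha$ converge almost everywhere and locally boundedly, and the mollified $V$ converges in $C^1_{\rm loc}$. After localization, Itô's isometry gives convergence of both stochastic integrals.

Let $P$ be the law of $X$ defined by (3). The drifts have linear growth, so Girsanov's theorem applies (Karatzas and Shreve, 1991, Corollary 3.5.16):
$$\frac{d\bar\Lambda^\alpha_t}{d\mathsf W}=\Pi_0(X_0)\,e^{\frac12I(\alpha-\nabla V)-\frac14\int|\alpha-\nabla V|^2},\qquad \frac{dP}{d\mathsf W}=\Pi_t(X_t)\,e^{-\frac12\hat I(\alpha+\nabla V)-\frac14\int|\alpha+\nabla V|^2}.$$
Dividing and using the two identities gives $dP/d\bar\Lambda_t^\alpha=(Z_0/Z_t)w_t$. The moment bounds follow from (3), (B) and Grönwall's lemma. ∎

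**Lemma 2.** *Let $s_j\in[0,t]$. If $F_j\to0$ Lebesgue-almost everywhere, then $F_j(X_{s_j})\to0$ in probability. If $F$ is Borel and $s_j\to s$, then $F(X_{s_j})\to F(X_s)$ in probability.*

*Proof.* Since $\bar\Pi_t^\alpha\ll\mathsf W$, the probability that $X_u\in A$ tends to zero with the Lebesgue measure of $A$, uniformly in $u$ and $A$. The laws of the $X_u$ are also tight. This proves the first claim. For the second, use Lusin's theorem to replace $F$ by a continuous function outside a set of small measure. ∎

## Appendix B. Expansion of the relative entropy

### B.1. Relative entropy computation

Fix $t\in(0,1]$, and put $n=\lfloor t/\lambda\rfloor$ and $\bar t_k=\min(t_k,t)$. We call the intervals $[t_{k-1},\bar t_k]$, $1\le k\le\lceil t/\lambda\rceil$, *cells*. The first $n$ cells have length $h=\lambda$. If $t>t_n$, there is also a partial cell of length $h=t-t_n$.

For a given cell, consider the reversed piece of path $Y_u=X_{\bar t_k-u}$, $0\le u\le h$. Let $P_y$ and $Q_y$ be its laws given $X_{\bar t_k}=y$, under $\bar\Pi_t^\alpha$ and $\bar\Pi_t^\lambda$ respectively. Under both measures, this piece is conditionally independent of the later path. Put
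$$m=-a_k(y)-\nabla V_{t_k}(y),\qquad J=\nabla a_k(y).$$
Let $\nu$ be the law of $X_t$ under $\bar\Pi^\lambda_t$. It equals $\Pi_t$ when $t=t_n$.

The following two results are proved in Appendix B.3.

**Proposition 3.** *There is a drift $v=v_{k,y}(u,z)$ such that*
$$\log\frac{dQ_y}{dW_y}=\frac12\int_0^hv(u,Y_u)\cdot dY_u-\frac14\int_0^h|v(u,Y_u)|^2\,du$$
*and*
$$|v(u,z)-m|\le C(\sqrt\lambda+|z-y|+\lambda\langle y\rangle). \tag{4}$$
*Fix $s\in(0,t)$, $\vartheta\in(0,1)$, and a point $y$ at which $\nabla V_s$ is differentiable. Then, for $k=k(s)$ and locally uniformly in $\zeta$,*
$$v(\vartheta\lambda,\,y+\sqrt\lambda\zeta)=m-\sqrt\lambda\,(J+J^\top)\zeta+o(\sqrt\lambda). \tag{5}$$

**Lemma 3.** *We have $\mathrm{KL}(\Pi_t\|\nu)\le C\lambda$. For fixed $t$, this quantity is $o(\lambda)$.*

For a time $\sigma$ in cell $k$, define
$$v_\sigma=v_{k,X_{\bar t_k}}(\bar t_k-\sigma,X_\sigma),\qquad\delta_\sigma=a_k-\alpha_\sigma,\qquad \varepsilon_\sigma=-a_k(X_\sigma)-\nabla V_\sigma(X_\sigma)-v_\sigma .$$
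Then $b_\sigma(X_\sigma)-v_\sigma=\delta_\sigma(X_\sigma)+\varepsilon_\sigma$. By (4), Lemma 1 and Proposition 2,
$$\mathbb E|\varepsilon_\sigma|^4\le C\lambda^2. \tag{6}$$
With $B$ as in (3), Propositions 2 and 3 give
$$\log\frac{dP_y}{dQ_y}=\frac1{\sqrt2}\int_{\rm cell}(b-v)\cdot dB+\frac14\int_{\rm cell}|b-v|^2. \tag{7}$$
In reversed time the stochastic integral is centered. The chain rule for relative entropy therefore yields
$$\mathrm{KL}(\bar\Pi^\alpha_t\|\bar\Pi^\lambda_t)=\mathrm{KL}(\Pi_t\|\nu)+\frac14\int_0^t\mathbb E|\delta_\sigma(X_\sigma)+\varepsilon_\sigma|^2\,d\sigma. \tag{8}$$

### B.2. Proof of Theorem 1

**Part (i).** This follows from (6), (8) and Lemma 3.

**Part (ii).** It suffices to prove the expansion along a subsequence of any given sequence of step sizes. Write $\mathcal E=\mathcal E^\lambda_t$, and note that $\mathcal E\le C$. If $\mathcal E$ stays bounded away from zero, then (6) and (8) give $\mathrm{KL}=\mathcal E/4+O(\sqrt\lambda)$, which suffices.

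We may therefore assume that $\mathcal E\to0$, and that $\mathbb E|\delta_s(X_s)|^2\to0$ for almost every $s$. By the Arzelà–Ascoli theorem, $\mathcal V-\mathcal V$ is relatively compact in $C^1_{\rm loc}$. Since $X_s$ has a positive density, it follows that
$$\delta_s\to0\ \text{ in }C^1_{\rm loc}\quad\text{for almost every }s. \tag{9}$$

We parametrize the full cells by $\sigma=t_{k(s)}-\vartheta\lambda$, with $s\in(0,t_n)$ and $\vartheta\in(0,1)$. The image of $ds\,d\vartheta$ under this map is $d\sigma$. With $k=k(s)$, put
$$y=X_{t_k},\qquad \omega_\vartheta=\frac{B_{t-\sigma}-B_{t-t_k}}{\sqrt\lambda},\qquad N=\nabla a_k(y)^\top-\nabla^2V_s(y).$$
The process $\omega$ is a standard Brownian motion independent of $y$, and
$$X_\sigma-y=\sqrt{2\lambda}\,\omega_\vartheta+O_{L^4}(\lambda). \tag{10}$$

Fix $(s,\vartheta)$. For almost every deterministic $y$, and for $z=y+\sqrt\lambda\zeta$, Lemma 1 and the definition of $\mathcal V$ give
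$$-a_k(z)-\nabla V_\sigma(z)=m-\sqrt\lambda\,(J+\nabla^2V_s(y))\zeta+o(\sqrt\lambda),$$
locally uniformly in $\zeta$. Subtracting (5) leaves $\sqrt\lambda N\zeta+o(\sqrt\lambda)$.

Apply Lemma 2 to the supremum of the rescaled remainder over a ball of values of $\zeta$, and use (10). This shows that $\varepsilon_\sigma/\sqrt{2\lambda}-N\omega_\vartheta\to0$ in probability. By (6) and dominated convergence,
$$\int_0^{t_n}\!\!\int_0^1\mathbb E\,\Big|\frac{\varepsilon_\sigma}{\sqrt{2\lambda}}-N\omega_\vartheta\Big|^2d\vartheta\,ds\to0. \tag{11}$$

*Square term.* The matrix $N$ is bounded. By (9) and Lemma 2, it converges in probability to $(\nabla\alpha_s-\nabla^2V_s)(X_s)^\top$ for almost every $s$. Also $\mathbb E|N\omega_\vartheta|^2=\vartheta\,\mathbb E\|N\|_F^2$. The partial cell contributes $O(\lambda^2)$ by (6). Hence
$$\int_0^t\mathbb E|\varepsilon_\sigma|^2\,d\sigma=4c_t\lambda+o(\lambda).$$

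*Cross term.* By independence, $\mathbb E[\delta_\sigma(y)\cdot N\omega_\vartheta]=0$. So (6), (11) and the Cauchy–Schwarz inequality give
$$\int_0^t\mathbb E[\delta_\sigma(X_\sigma)\cdot\varepsilon_\sigma]\,d\sigma=\sqrt{2\lambda}\iint\mathbb E\big[(\delta_\sigma(X_\sigma)-\delta_\sigma(y))\cdot N\omega_\vartheta\big]\,d\vartheta\,ds+o(\sqrt{\lambda\mathcal E}).$$
For almost every fixed $\sigma$, the variable $\lambda^{-1/2}(\delta_\sigma(X_\sigma)-\delta_\sigma(X_{t_{k(\sigma)}}))$ tends to zero in probability, by (9). It is uniformly bounded in $L^4$, so it tends to zero in $L^2(d\sigma\otimes\bar\Pi^\alpha_t)$. The cross term is therefore $o(\lambda+\mathcal E)$.

Inserting both terms and Lemma 3 into (8) proves (ii).

**Part (iii).** Take $t=1$, and pass again to a subsequence satisfying (9). Regard $s$ as uniform on $(0,1)$, and write $\mathbf E$ for expectation over $s$ and the path. Let $R$ be the log-likelihood ratio (7) of cell $k(s)$. Set
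$$\Upsilon=1-e^{-R},\qquad f(u)=-\log(1-u)-u,\qquad \mathcal I=\int_0^1N\omega_\vartheta\cdot d\omega_\vartheta.$$
The function $f$ is convex and nonnegative, with $f(u)\sim u^2/2$ at zero. Since $\mathbf E\Upsilon=0$, part (ii) gives
$$\mathbf Ef(\Upsilon)=\mathbf ER=c_1\lambda^2+o(\lambda^2).$$

By (7), (11), Itô's isometry and $\mathcal E=o(\lambda)$, we have $R/\lambda-\mathcal I\to0$ in $L^1$. As $R-\Upsilon=f(\Upsilon)$, also $\Upsilon/\lambda-\mathcal I\to0$ in $L^1$.

It follows that $f(\Upsilon)/\lambda^2-\mathcal I^2/2\to0$ in probability. Its mean tends to zero, because $\mathbf E\mathcal I^2/2=\mathbf E\|N\|_F^2/4\to c_1$. Its negative part is at most $\mathcal I^2/2$, which is bounded in $L^2$. So the convergence holds in $L^1$, and $f(\Upsilon)/\lambda^2$ is uniformly integrable.

Let $\mathcal G$ be generated by $(s,X_{t_k},X_{t_{k-1}})$, and put $\bar\Upsilon=\mathbf E[\Upsilon|\mathcal G]$. Then $1-\bar\Upsilon$ is the ratio of the endpoint densities of $Q_y$ and $P_y$. The chain rule gives
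$$\mathrm{KL}(P^\lambda\|\bar\pi_K)=\lambda^{-1}\mathbf Ef(\bar\Upsilon).$$
By Jensen's inequality, $f(\bar\Upsilon)/\lambda^2$ is uniformly integrable as well.

Let $S=(N+N^\top)/2$ and $\bar{\mathcal I}=\frac12(\omega_1\cdot S\omega_1-\mathrm{tr}\,S)$. We claim that $\mathbf E[\mathcal I|\mathcal G]-\bar{\mathcal I}\to0$ in $L^1$. This implies (iii), since then $\bar\Upsilon/\lambda-\bar{\mathcal I}\to0$ in $L^1$ and
$$\lambda^{-2}\,\mathbf Ef(\bar\Upsilon)=\tfrac12\mathbf E\bar{\mathcal I}^2+o(1)=\tfrac14\mathbf E\|S\|_F^2+o(1)\to c^{\rm sym}.$$

To prove the claim, replace $\omega$ by $\tilde\omega_\vartheta=(X_{t_k-\vartheta\lambda}-y)/\sqrt{2\lambda}$. By (3), this changes $\mathcal I$ and $\bar{\mathcal I}$ by $O(\sqrt\lambda)$ in $L^2$. After the replacement, $\bar{\mathcal I}$ is $\mathcal G$-measurable. By Itô's formula, $\mathcal I-\bar{\mathcal I}$ becomes the Lévy area
$$\mathcal R=\int_0^1(N-S)\tilde\omega_\vartheta\cdot d\tilde\omega_\vartheta .$$
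If $\tilde\omega$ were a Brownian motion independent of $(s,y)$, then $\mathcal R$ would have conditional mean zero. Indeed, the map $\tilde\omega\mapsto\tilde\omega_1-\tilde\omega_{1-\cdot}$ preserves Wiener measure and the endpoint, and changes the sign of $\mathcal R$.

By Girsanov's theorem and Pinsker's inequality, the laws of $(s,y,\tilde\omega)$ and $(s,y,\omega)$ are within $O(\sqrt\lambda)$ in total variation. The second moment of $\mathcal R$ is bounded under both. The Cauchy–Schwarz inequality then gives $|\mathbf E[\mathcal RF]|\le C\lambda^{1/4}$ for every $\mathcal G$-measurable $F$ with $|F|\le1$. This proves the claim. ∎

### B.3. Pointwise estimates

Define the error of the trapezoidal rule by
$$\tau_s(y,z)=V_s(y)-V_s(z)+\tfrac12(z-y)\cdot(\nabla V_s(y)+\nabla V_s(z)).$$
Almost everywhere, $|\nabla_z\tau_s|\le L|z-y|$, and hence $|\tau_s|\le L|z-y|^2/2$. The error vanishes for quadratic potentials. So $\tau_s(y,z)=o(|z-y|^2)$ whenever $\nabla V_s$ is differentiable at $y$.

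Expanding the Gaussian densities gives
$$r_k(y,z):=\log\frac{\pi_k(z)U_k(z,y)}{\pi_k(y)U_k(y,z)}=\tau_{t_k}(y,z)-\frac\lambda4\big(|\nabla V_{t_k}(z)|^2-|\nabla V_{t_k}(y)|^2\big). \tag{12}$$
By Lemma 1, $\tau_{t_{k(s)}}-\tau_s=O(\lambda|z-y|)$ on bounded sets. Consequently, if $\nabla V_s$ is differentiable at $y$, then for every $A>0$
$$\sup_{|z-y|\le A\sqrt\lambda}|r_{k(s)}(y,z)|=o(\lambda). \tag{13}$$

**Lemma 4.** *Under $Q_y$, the endpoint $Y_h$ has density proportional to $\varphi_h(x-y-hm)\,e^{\chi(x)}$. The function $\chi$ is locally Lipschitz, and almost everywhere*
$$|\nabla\chi(x)|\le C(|x-y|+\lambda\langle y\rangle). \tag{14}$$
*For $s$, $y$ and $k$ as in (5), locally uniformly in $\zeta$,*
$$\chi(y+\sqrt\lambda\zeta)-\chi(y)=-\tfrac\lambda2\,\zeta\cdot J\zeta+o(\lambda). \tag{15}$$

*Proof.* Drop the index $k$ from $a_k$, $T_k$ and $\beta_k$, and put $\Delta=x-y$.

*Full cell, scheme (U2).* The density is $U_k(y,Tx)\det\nabla T(x)$. We can therefore take
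$$\chi(x)=\log\det\nabla T(x)-\tfrac12(\Delta-\lambda m)\cdot(a(x)-a(y))-\tfrac\lambda4|a(x)-a(y)|^2.$$
The gradient of the first term is at most $C\lambda\langle x\rangle$. Both claims now follow from $a\in\mathcal V$ and $|m|\le C\langle y\rangle$.

*Full cell, scheme (U1).* Here $\overleftarrow M_k(y,z)\propto U_k(y,z)e^{r_k(y,z)}$, so we add $r_k(y,Tx)$ to the previous function. This term satisfies (14) by (12). It contributes $o(\lambda)$ to (15) by (13).

*Partial cell.* The density is proportional to $\Pi_{t_n}(x)\varphi_h(y-x-h\beta(x))$. We take
$$\begin{aligned}\chi(x)&=\log\frac{\Pi_{t_n}(x)\,\varphi_h(y-x-h\beta(x))}{\Pi_t(y)\,\varphi_h(\Delta-hm)}\\&=\log\frac{Z_t}{Z_{t_n}}+V_t(y)-V_{t_n}(x)-\tfrac12\Delta\cdot(\beta(x)+m)-\tfrac h4\big(|\beta(x)|^2-|m|^2\big).\end{aligned}\tag{16}$$
The field $\beta$ is $C$-Lipschitz, with $|\beta(x)|\le C\langle x\rangle$. Moreover, $\beta(x)+m=-2\nabla V_{t_n}(x)+O(|\Delta|+\lambda\langle y\rangle)$. This gives (14). Claim (15) does not concern this cell, because $k(s)\le n$ for small $\lambda$. ∎

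*Proof of Proposition 3.* For $u<h$, put $\ell=h-u$, $z'=z+\ell m$ and
$$F(u,z)=\int\varphi_\ell(x-z')\,e^{\chi(x)}\,dx.$$
By (14), $\chi$ grows at most quadratically, with a leading coefficient at most $C$. So $F$ is finite and smooth for $\lambda\le\lambda_0$.

Since $Q_y$ has Brownian bridges, its density process with respect to $W_y$ is
$$\exp\big(\tfrac12m\cdot(Y_u-y)-\tfrac u4|m|^2\big)\,\frac{F(u,Y_u)}{F(0,y)}.$$
Itô's formula gives the stated representation on $[0,u]$, with $v=m+2\nabla_z\log F$. It extends to $u=h$ by martingale convergence and the bound (4), which we now prove.

Let $\mu$ be the probability density proportional to $\varphi_\ell(x-z')e^{\chi(x)}$. Integration by parts gives
$$v-m=\ell^{-1}\mu[x-z']=2\mu[\nabla\chi],\qquad \mu[|x-z'|^2]=2\ell\big(d+\mu[(x-z')\cdot\nabla\chi]\big).$$
Put $D=|z-y|+\lambda\langle y\rangle$. By (14), $|\nabla\chi(x)|\le C(|x-z'|+D)$. For small $\lambda$, the second identity then gives $\mu[|x-z'|^2]\le C\lambda(1+D^2)$. The first identity now gives (4).

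For (5), we have $\ell=(1-\vartheta)\lambda$. Put
$$\zeta'=\zeta+(1-\vartheta)\sqrt\lambda\,m+\sqrt{2(1-\vartheta)}\,\xi,\qquad \tilde\chi=\chi(y+\sqrt\lambda\zeta')-\chi(y).$$
With $E_\xi$ denoting expectation over $\xi$,
$$v-m=\sqrt{2/\ell}\ \frac{E_\xi[\xi(e^{\tilde\chi}-1)]}{E_\xi[e^{\tilde\chi}]}.$$
By (14), $|\tilde\chi|\le C_y\lambda(1+|\zeta'|^2)$, which permits dominated convergence. The denominator tends to $1$. By (15), the numerator equals
$$-\tfrac\lambda2E_\xi[\xi\,(\zeta'\cdot J\zeta')]+o(\lambda)=-\tfrac\lambda2\sqrt{2(1-\vartheta)}\,(J+J^\top)\zeta+o(\lambda),$$
locally uniformly in $\zeta$. This is (5). ∎

*Proof of Lemma 3.* Suppose $t>t_n$. Let $\chi$ be given by (16), and put $x=y+hm+\sqrt{2h}\,\xi$. Then $\nu(y)/\Pi_t(y)=E_\xi e^{\chi(x)}$. By Jensen's inequality,
$$\mathrm{KL}(\Pi_t\|\nu)\le-\int E_\xi[\chi(x)]\,\Pi_t(dy).$$
By Lemma 1, formula (16) can be rewritten as
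$$\chi(x)=\log\frac{\Pi_{t_n}}{\Pi_t}(y)+\tau_t(y,x)-\tfrac12\Delta\cdot(a(x)-a(y))+h\,a(y)\cdot\nabla V_t(y)+O\big(\lambda(\langle y\rangle+|\Delta|)(|\Delta|+\lambda\langle y\rangle)\big).$$
We have $|\Delta|\le C\sqrt\lambda(\langle y\rangle+|\xi|)$ and $a\in\mathcal V$. Therefore
$$\tfrac12E_\xi[\Delta\cdot(a(x)-a(y))]=h\,\nabla\!\cdot a(y)+O(\lambda^{3/2}\langle y\rangle^4).$$
Integrating in $y$ and using (B), we obtain
$$\mathrm{KL}(\Pi_t\|\nu)\le\mathrm{KL}(\Pi_t\|\Pi_{t_n})+h\,\Pi_t[D_ta]+\int E_\xi|\tau_t(y,x)|\,\Pi_t(dy)+C\lambda^{3/2}.$$
By Lemma 1, the first term is $O(\lambda^2)$ and the second vanishes. Finally, $|\tau_t(y,x)|/\lambda$ is at most $C(\langle y\rangle+|\xi|)^2$, and for fixed $t$ it tends to zero for almost every $y$. Dominated convergence concludes the proof. ∎

## Appendix C. Convergence of the learned flows

[AMD] compare the values of the discrete and limiting losses. We need the stronger statement that their difference has a small Lipschitz constant.

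**Proposition 4.** *Assume (A)–(C). For $a,a'\in\mathcal V$ and $s\in[t_{k-1},t_k]$, we have $|\mathcal M_s(a)-\mathcal M_s(a')|\le C\|a-a'\|_*$ and*
$$\Big|\frac{\mathcal L_k(a)-\mathcal L_k(a')}{\lambda^2}-\big(\mathcal M_s(a)-\mathcal M_s(a')\big)\Big|\le C\lambda\,\|a-a'\|_*.$$

### C.1. Proof of Theorem 2

In both parts $\alpha^\star_s\in\mathcal W$, so $\mathcal L_{k(s)}(a_{k(s)})\le\mathcal L_{k(s)}(\alpha_s^\star)$. Proposition 4 gives
$$\mathcal M_s(a_{k(s)})-\mathcal M_s(\alpha_s^\star)\le C\lambda\,\|a_{k(s)}-\alpha_s^\star\|_*. \tag{17}$$
The norm on the right is at most $4L$.

**Part (i).** By (b) and (f), $\|\alpha^\lambda_s-a_{k(s)}\|_*\le C\lambda$. Together with (17) and the Lipschitz property of $\mathcal M_s$, this gives $\mathcal M(\alpha^\lambda)-\mathcal M(\alpha^\star)\le C\lambda$. By (e), $\mathcal S(\alpha^\lambda,\alpha^\star)\le C\lambda$ for small $\lambda$.

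By (g), $w_t\le Cw_s$ for $s\le t$. Proposition 2 and Lemma 1 then show that the law of $X_s$ under $\bar\Pi_t^\star$ is at most $C\Pi_s$. Hence
$$\mathcal E_t^\lambda\le C\big(\lambda^2+\mathcal S(\alpha^\lambda,\alpha^\star)\big)\le C\lambda.$$
Theorem 1(i) gives the upper bound, and Theorem 1(ii) gives the lower bound.

**Part (ii).** By (D) and (17),
$$\|a_{k(s)}-\alpha^\star_s\|_*\le\min\{4L,(C\lambda/\kappa_s)^{1/(p-1)}\}.$$
Since $\mathbb E\langle X_s\rangle^2\le C$, we obtain $\mathcal E_t^\lambda\le C\rho(\lambda)$. Now apply Theorem 1. ∎

### C.2. Proof of Proposition 4

Put $f=a-a'$, $\eta=\|f\|_*$ and $s_0=t_{k-1}$. For $\vartheta\in[0,1]$, let $a^\vartheta=a'+\vartheta f\in\mathcal V$ and $T=I+\lambda a^\vartheta$. Define
$$u(x)=\log\frac{\pi_k(Tx)\det\nabla T(x)}{\pi_{k-1}(x)},\qquad \bar g_s=g_s^{a^\vartheta}+\Pi_s[\partial_sV_s].$$
Then $\mathcal L_k(a^\vartheta)=-\pi_{k-1}[u]$, and $T$ maps $e^u\pi_{k-1}$ to $\pi_k$.

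By Lemma 1, $\Pi_s[\bar g_s]=0$. Therefore
$$\mathcal M_s(a)-\mathcal M_s(a')=\int_0^1\Pi_s[\bar g_s\,D_sf]\,d\vartheta. \tag{18}$$
Since $|\bar g_s|\le C\Gamma_s$ and $|D_sf|\le C\eta\Gamma_s$, the first claim follows.

The derivative of $u$ in $\vartheta$ is $\dot u=-\lambda f\cdot\nabla V_{t_k}(Tx)+\lambda\,\mathrm{tr}[(\nabla T)^{-1}\nabla f]$. Taylor's formula, (A) and Lemma 1 give
$$|u-\lambda\bar g_{s_0}|\le C\lambda^2\langle x\rangle^2,\qquad|\dot u-\lambda D_{s_0}f|\le C\eta\lambda^2\langle x\rangle^2. \tag{19}$$
Put $\psi_s=\lambda\Gamma_s+\lambda^2\langle x\rangle^2$. Then $|u|\le C\psi_{s_0}$ and $|\dot u|\le C\eta\psi_{s_0}$.

Since $|Tx-x|\le\lambda L\langle x\rangle\le\langle x\rangle/2$, Assumption (A) also gives $\psi_{s_0}(x)\le C\psi_{t_k}(Tx)$. Furthermore,
$$\min(\psi_s^2,\psi_s^3)\le8\lambda^3\Gamma_s^3+4\lambda^4\langle x\rangle^4.$$
Changing variables in the terms containing $e^u$, and using (B) and (C), we obtain
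$$\pi_{k-1}[(1+e^u)\psi_{s_0}]\le C,\qquad \pi_{k-1}\big[(1+e^u)\min(\psi_{s_0}^2,\psi_{s_0}^3)\big]\le C\lambda^3. \tag{20}$$

For every $\vartheta$ we have $\pi_{k-1}[e^u]=1$. By Fubini's theorem and the first bound in (20), $\int_0^1\pi_{k-1}[e^u\dot u]\,d\vartheta=0$. Thus
$$\mathcal L_k(a)-\mathcal L_k(a')=\int_0^1\pi_{k-1}[(e^u-1)\dot u]\,d\vartheta.$$
Now $|e^u-1-u|\le2(1+e^u)\min(|u|,u^2)$. By (20) and then (19),
$$\pi_{k-1}[(e^u-1)\dot u]=\pi_{k-1}[u\dot u]+O(\eta\lambda^3)=\lambda^2\,\Pi_{s_0}[\bar g_{s_0}D_{s_0}f]+O(\eta\lambda^3).$$

It remains to replace $s_0$ by $s$. For fixed $x$, the map $s\mapsto\Pi_s\,\bar g_s\,D_sf$ is Lipschitz. By (2), (A) and Lemma 1, its derivative is at most $C\eta\,\Pi_s(\Gamma_s^3+\Gamma_s\langle x\rangle^2)$ in absolute value. This bound has integral at most $C\eta$, so the replacement changes $\Pi_{s_0}[\bar g_{s_0}D_{s_0}f]$ by $O(\eta\lambda)$. Comparison with (18) finishes the proof. ∎

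## Appendix D. Metropolis-adjusted kernels: proof of Theorem 3

For step $k$, write $y=X_{t_k}$ and $z=T_k(X_{t_{k-1}})$. A rejection in the backward chain forces $z=y$, which has probability zero under $\bar\Pi_1^\alpha$. Only the accepted part of $\overleftarrow M_k$ therefore enters the relative entropy. Write its density as $U_k(y,z)e^{-j_k(y,z)}$. On paths and on the grid alike,
$$\mathcal D^\lambda=\mathcal D^\lambda_{\rm (U2)}+\sum_{k=1}^K\mathbb E\,j_k(y,z),\qquad 0\le\mathcal D^\lambda_{\rm (U2)}\le\tfrac12\mathcal E_1^\lambda+C\lambda. \tag{21}$$
The upper bound comes from Theorem 1(i) and data processing.

The sum in (21) equals $\lambda^{-1}\int_0^1\mathbb E\,j_{k(s)}\,ds$. As in (10), we have $z-y=\sqrt{2\lambda}\,\omega_1+O_{L^4}(\lambda)$, where $\omega_1$ is standard Gaussian and independent of $y$.

**Part (i).** For MALA, $j_k=\max(-r_k,0)$. By (12), $r_k/\lambda$ is bounded in $L^2$. By (13) and Lemma 2, $r_{k(s)}/\lambda\to0$ in probability for each $s\in(0,1)$. The sum in (21) therefore tends to zero.

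**Part (ii).** Under (E),
$$\tau_s(y,z)=\frac12\int_0^1u(1-u)\,\nabla^3V_s(y+u(z-y))[z-y,z-y,z-y]\,du .$$
By (12), $\lambda^{-3/2}r_k$ is bounded in $L^{4/3}$. For each $s$,
$$\lambda^{-3/2}r_{k(s)}(y,z)-\tfrac{\sqrt2}6\Psi_s(y,\omega_1)\to0\quad\text{in probability.}$$
Since $\Psi_s$ is odd in its second argument, the mean of its negative part is half the mean of its absolute value. Hence
$$\lambda^{-3/2}\,\mathbb E\,j_{k(s)}\to\tfrac{\sqrt2}{12}\,\mathbb E|\Psi_s(X_s,\xi)|$$
boundedly in $s$. The sum in (21) is thus $c^{\rm MALA}\sqrt\lambda+o(\sqrt\lambda)$.

If $c^{\rm MALA}=0$, then $\Psi_s\equiv0$ for some $s$, because $X_s$ has a positive density. The cubic and linear parts of $\Psi_s$ vanish separately. So $V_s$ is quadratic and $|\nabla V_s|$ is constant. Then $V_s$ is affine, which contradicts $Z_s<\infty$.

**Part (iii).** For RWM, with $V=V_{t_k}$,
$$\begin{aligned}j_k&=(V(z)-V(y))^+-\tfrac12(z-y)\cdot\nabla V(y)-\tfrac\lambda4|\nabla V(y)|^2\\&=\tfrac12|(z-y)\cdot\nabla V(y)|+O(|z-y|^2+\lambda\langle y\rangle^2).\end{aligned}$$
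Also $\mathbb E|\nabla V_{t_{k(s)}}(y)-\nabla V_s(X_s)|\le C\sqrt\lambda$. Thus, uniformly in $s$,
$$\mathbb E\,j_{k(s)}=\sqrt{\lambda/2}\;\mathbb E|\xi\cdot\nabla V_s(X_s)|+O(\lambda).$$
Since $\mathcal E_1^\lambda\le C$, (21) gives the expansion. The constant is positive because no $V_s$ is constant. ∎

## Appendix E. Proofs for the applications

*Proof of Corollary 1.* Assumption (A) holds after enlarging $L$, since $\partial_tV_t=V_1-V_0$. The bounds
$$\min(e^{-V_0},e^{-V_1})\le e^{-V_t}\le e^{-V_0}+e^{-V_1}$$
give $\Pi_t\le C(\pi_0+\pi)$. Hence (B) and (C) hold.

Let $f=\nabla F\ne0$ lie in the span of $\mathcal W$. Integration by parts gives $\Pi_s[F\,D_sf]=-\Pi_s[|f|^2]\neq0$. So the quadratic form $f\mapsto\Pi_s[(D_sf)^2]$ is positive definite on this span. It is continuous in $s$ by dominated convergence. It is therefore at least $2\kappa\|f\|_*^2$ for some $\kappa>0$ independent of $s$.

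This form is the Hessian of the quadratic function $\mathcal M_s$. Hence $\mathcal M_s$ has a unique minimizer $\alpha^\star_s$ on $\mathcal W$, which is continuous in $s$ by compactness. First-order optimality gives (D) with $p=2$ and $\kappa_s=\kappa$. Minimizers of $\mathcal L_k$ exist by compactness and Proposition 4. Now apply Theorem 2(ii). ∎

*Proof of Proposition 1.* (i) Take $\Pi_s=\mathcal N(s,1)$ and $A_\theta\equiv\theta$, with $\theta\in[0,2]$. Then $a_k=\alpha_s^\star=1$ and $g^{\alpha^\star_s}_s=0$, while $\mathcal M(\alpha)=\frac12\mathcal S(\alpha,\alpha^\star)$. So (a)–(g) hold, $\mathcal E_t^\lambda=0$ and $c_t=t/4$. Apply Theorem 1(ii).

(ii) Take $\Pi_s=\mathcal N(0,1)$ for all $s$, and
$$A_\theta(x)=\theta x+\gamma(\theta),\qquad \gamma(\theta)=\sqrt{2(5-\theta^2+|\theta+1|^p)},\qquad\theta\in[-2,0].$$
Then $\mathcal M_s(A_\theta)=\theta^2+\gamma^2/2=5+|\theta+1|^p$. Since $\gamma$ is Lipschitz, (D) holds with constant $\kappa_s$ and $\alpha^\star_s(x)=-x+\sqrt8$. The function $g_s^{\alpha_s^\star}(x)=x^2-\sqrt8\,x-1$ is unbounded above, and $c_t=t$.

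The discrete loss is
$$\mathcal L_k(A_\theta)=\tfrac12\lambda^2\gamma^2+\tfrac12\big((1+\lambda\theta)^2-1\big)-\log(1+\lambda\theta),$$
so that
$$\lambda^{-2}\,\partial_\theta\mathcal L_k(A_\theta)=p\,\mathrm{sgn}(\theta+1)\,|\theta+1|^{p-1}-\frac{\lambda\theta^2}{1+\lambda\theta}.$$
This derivative is negative on $[-2,-1]$ and positive at $0$. Every minimizer $\theta^\lambda$ is therefore a critical point in $(-1,0)$, and it satisfies $\theta^\lambda+1\sim(\lambda/p)^{1/(p-1)}$.

The drift in (3) is the constant $-\sqrt8$, so $\mathrm{Var}(X_s)\ge1$. It follows that
$$\mathcal E^\lambda_t\ge(1-o(1))\,t\,(\lambda/p)^{2/(p-1)}.$$
Theorem 2(ii) gives an upper bound on $\mathcal E_t^\lambda$ of the same order. The claim now follows from Theorem 1(ii). ∎
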